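# Recovering Higher Order Sequence Features from the Logos of Successive Rounds of Enrichment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Display experiments are commonly summarized by one sequence logo per round of enrichment. A single logo cannot reveal interactions between positions. In this work we ask whether a series of logos can, and how long the series must be. We show that exact logos determine almost every binding function, whatever the order of its sequence features. If the model has $D$ parameters and a logo has $d$ free entries, then the map from functions to $R$ logos has generic rank $\min(D,Rd)$, for every alphabet, length, order, full support library and choice of rounds. Any $2\lceil D/d\rceil$ rounds give generic global uniqueness, and so do $\lceil D/d\rceil+1$ rounds for all but finitely many choices of the last. For second order functions with at least three positions and three symbols, and for almost every library, uniqueness holds exactly when $Rd>D$. For 9-mer peptides this means that the first 78 logos suffice and no 77 do. Equivalently, we find how many temperatures are needed to identify a Potts model from its single site marginals.

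## 1 Introduction

Dai, Huisman, Birnbaum and Gifford [3] model peptide MHC dissociation with first and second order sequence features. As one check of the fitted model, they simulate five rounds of peptide display and compare the resulting logos with experimental ones. This raises a question. A logo records only first order statistics, and any one logo can be reproduced without interactions. However, interactions affect how the logo changes between rounds. Do these changes determine them?

Work on inverse Ising and Potts problems usually assumes access to correlations or whole sequences [11]. Recent results on learning from restricted statistics still use joint moments of several positions [7]. Chen, Cotler and Huang [1] identify generic quantum Hamiltonians in a twelve parameter family through a single site, using control operations and quantum dynamics. In population genetics, there are practical methods for estimating linkage and haplotypes from allele frequency trajectories [8, 12]. We know of no earlier theorem showing that such trajectories determine an unrestricted set of interactions.

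General results on identifiability do not settle the matter. Sontag [13] shows that $2D+1$ generic experiments distinguish all parameters that can be distinguished at all. Gesmundo, Grosdos and Uschmajew [6] show that $D+1$ generic structured linear measurements identify a point of a $D$ dimensional variety. Such results need a separate proof that the measurements are informative, and they credit each independently chosen measurement with only one equation. Recovery from power sums [9] is also related, since a logo consists of normalized power sums over the slices of a tensor. Here, however, the slices overlap and their entries are constrained by the model.

In this work we prove that logos are informative, and that each round contributes all $d$ of its equations until the parameters are exhausted. The number of rounds is therefore of order $D/d$ rather than $D$. Three earlier ideas enter the proofs: tropical degeneration for computing dimensions [4], matroid union for computing generic ranks [15], and the observation from rigidity theory that indistinguishable generic configurations share a tangent space in measurement space [2].

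## 2 Interpreting the Logos of a Peptide Display Experiment

### 2.1 Preliminaries

Let $\Sigma$ be an alphabet of size $q\ge2$, and let $2\le k\le n$. A first order sequence feature $\mathbb 1_{i=c}$ indicates whether a sequence in $\Sigma^n$ has symbol $c$ at position $i$. An *order $k$ function* is a linear combination of products of at most $k$ such features.

As in [3], fix an invariant symbol INV. Let $V$ be the set of features $\mathbb 1_{i=c}$ with $c\ne\mathrm{INV}$, and encode a sequence by $\phi(s)=(v(s))_{v\in V}$. Write $|s|$ for the number of positions of $s$ that differ from INV, and $o$ for the sequence with $|o|=0$.

Additive constants will have no effect, so we work in the space $F$ of order $k$ functions with $f(o)=0$. Set

$$d=|V|=n(q-1),\qquad D=\dim F=\sum_{j=1}^k\binom nj(q-1)^j,\qquad m=\lceil D/d\rceil .$$

### 2.2 Converting Functions to Logos

A *library* is a known function $\mu:\Sigma^n\to(0,\infty)$ giving initial concentrations. In the kinetic model of [3], one round multiplies the concentration of $s$ by a factor proportional to $e^{f(s)}$, where $f$ is the altered rate of dissociation. The population and its logo at time $t$ are therefore

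$$P_t(s)=\frac{\mu(s)e^{tf(s)}}{\sum_{s'}\mu(s')e^{tf(s')}},\qquad L_t(f)=\sum_sP_t(s)\phi(s)\in\mathbb R^d. \tag{1}$$

A *schedule* $T$ is a set of $R$ distinct positive times, such as $\{1,\dots,R\}$. We call its elements rounds and write $L_T=(L_t)_{t\in T}$. When $k=2$ and $\mu$ is uniform, $P_t$ is a general Potts model at inverse temperature $t$.

**Definition 1.** *A function $f\in F$ is determined by $T$ if no other $f'\in F$ has $L_T(f')=L_T(f)$. The schedule is identifying if it determines Lebesgue almost every $f\in F$.*

The competitor $f'$ is not required to be generic or close to $f$.

## 3 Recovering Sequence Features from Logos

### 3.1 No Round is Redundant

All the logos come from powers of the same survival rates, so there could be hidden relations among them. There are none beyond those forced by dimension.

**Theorem 1.** *For every library and every schedule, the derivative of $L_T$ has rank $\min(D,Rd)$ at almost every $f\in F$. If $R<m$, almost every $f$ lies on a manifold of dimension $D-Rd$ on which $L_T$ is constant. If $R\ge m$, almost every $f$ shares its logos with only finitely many functions.*

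The proof, in appendix A, constructs functions for which each round resolves a separate block of sequences.

### 3.2 Logos Determine Almost Every Function

Full rank does not exclude distant functions with the same logos. The next result does.

**Theorem 2.** *Fix any library.*

*(a) Every schedule with at least $2m$ rounds is identifying.*

*(b) If $T_0$ has $m$ rounds, then $T_0\cup\{t\}$ is identifying for all but finitely many $t>0$.*

When one first order coefficient changes, every logo moves along a straight line according to a known differential equation. We show that these motions can be recognized from the image of $L_T$ alone. They then reveal the whole distribution. Details are in appendix B.

### 3.3 Matching the Number of Parameters is Not Enough

The additional round in Theorem 2(b) cannot in general be removed.

**Theorem 3.** *Suppose $D=md$ and $m\ge3$. For every library and every schedule with $m$ rounds, there is a nonempty open set of functions that are not determined.*

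A proof is given in appendix C.

### 3.4 The Threshold is Exact for Second Order Functions

For $k=2$ we have $D/d=1+(n-1)(q-1)/2$. In this case we obtain the exact threshold for any prescribed schedule.

**Theorem 4.** *Let $k=2$ and $n,q\ge3$, and fix a schedule with $R$ rounds. For almost every library, the schedule is identifying if and only if $Rd>D$, that is,*

$$R\ \ge\ \left\lfloor\frac{(n-1)(q-1)}2\right\rfloor+2 .$$

*Necessity holds for every library.*

In particular, this holds with probability one when the initial concentrations are independent and log-normal, which is the form of prior used in [3]. The proof is in appendix D.

## 4 Results and Discussion

### 4.1 Second Order Models of 9-mers Require 78 Logos

For the model of [3] we have $d=171$ and $D=13167=77\cdot171$. The theorems give the following.

| Rounds | Library | Outcome |
|---|---|---|
| any 76 or fewer | every | almost every $f$ has a continuum of competitors |
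| any 77 | every | almost every $f$ has finitely many competitors, and an open set has at least one |
| $1,\dots,78$ | almost every | identifying |
| $1,\dots,77$ and one more, outside a finite set | every | identifying |
| any 154 | every | identifying |

### 4.2 A Short Series of Logos Cannot Confirm the Second Order Hypothesis

Five logos leave a manifold of dimension $13167-855=12312$ of second order functions that agree exactly. Moreover, with at most 77 rounds, $L_T$ is a submersion at almost every second order $f$. Every function sufficiently close to such an $f$, of any order, then has exactly the logos of some second order function. This concerns only what logos can certify. The fit in [3] uses whole sequences and is unaffected.

### 4.3 Limits of the Results

Some exceptional functions are unavoidable. If $\mu$ is uniform, $\Sigma=\mathbb Z/q\mathbb Z$, and $f$ depends only on the differences $s_i-s_j$, then every logo is flat.

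Our results assume exact logos and a known library of full support. They give neither a bound on sequencing depth nor an efficient reconstruction algorithm. We also have not proved that $Rd>D$ suffices for every library and every order. For example, for the uniform library of 9-mers and consecutive rounds, our bounds place the threshold between 78 and 154.

## 5 Conclusion

First order statistics, followed through enough rounds of enrichment, generically determine sequence features of every order. For every library, the shortest identifying schedule has either $\lceil D/d\rceil$ or $\lceil D/d\rceil+1$ rounds. For second order models of peptides or nucleic acids of length at least three, and almost every library, consecutive rounds suffice exactly when the logo entries outnumber the parameters.

## References

1. Chen, S., Cotler, J., Huang, H.Y.: Quantum probe tomography. arXiv:2510.08499 (2025)
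2. Connelly, R.: Generic global rigidity. *Discrete Comput. Geom.* **33**, 549–563 (2005)
3. Dai, Z., Huisman, B.D., Birnbaum, M.E., Gifford, D.K.: Extracting and interpreting the effects of higher order sequence features on peptide MHC binding. Preprint
4. Draisma, J.: A tropical approach to secant dimensions. *J. Pure Appl. Algebra* **212**, 349–363 (2008)
5. Edmonds, J.: Minimum partition of a matroid into independent subsets; Lehman's switching game and a theorem of Tutte and Nash-Williams. *J. Res. Nat. Bur. Standards* **69B**, 67–72 and 73–77 (1965)
6. Gesmundo, F., Grosdos, A., Uschmajew, A.: Identifiability through special linear measurements. arXiv:2505.24328 (2025)
7. Jayakumar, A., Shukla, S., Vuffray, M., Lokhov, A.Y., Misra, S.: Computationally sufficient statistics for Ising models. arXiv:2602.12449 (2026)
8. Li, Y., Barton, J.P.: Estimating linkage disequilibrium and selection from allele frequency trajectories. *Genetics* **223**(3) (2023)
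9. Melánová, H., Sturmfels, B., Winter, R.: Recovery from power sums. arXiv:2106.13981 (2021)
10. Milnor, J.: *Topology from the Differentiable Viewpoint*. University Press of Virginia (1965)
11. Nguyen, H.C., Zecchina, R., Berg, J.: Inverse statistical problems: from the inverse Ising problem to data science. *Adv. Phys.* **66**, 197–261 (2017)
12. Pelizzola, M., Behr, M., Li, H., Munk, A., Futschik, A.: Multiple haplotype reconstruction from allele frequency data. bioRxiv 2020.07.09.191924 (2020)
13. Sontag, E.D.: For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* **12**, 553–583 (2002)
14. van den Dries, L.: *Tame Topology and O-minimal Structures*. Cambridge University Press (1998)
15. Whiteley, W.: The union of matroids and the rigidity of frameworks. *SIAM J. Discrete Math.* **1**, 237–255 (1988)
16. Wilkie, A.J.: Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* **9**, 1051–1094 (1996)

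# Appendix

The map $(\mu,f)\mapsto L_T(f)$ is real analytic. It is also definable in the real exponential field, which is o-minimal [16]. We use the fact that a nonzero analytic function on a connected open set vanishes only on a null set, together with these standard facts [14].

- **(O1)** A definable subset of $\mathbb R^N$ either has interior, or has dimension below $N$ and is null. Discrete definable sets are finite. Definable maps do not increase dimension, and preserve it when their fibers are finite.
- **(O2)** From a definable family of nonempty sets indexed by a nonempty open set, one can choose elements by a map that is $C^2$ on some nonempty open subset.
- **(O3)** A definable subset of $F\times F$ with finite fibers over the first factor is a finite union of graphs of continuous maps. Their domains are connected, and each is open or null.

## A Proof of Theorem 1 (Rank of the logo map)

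Let $H_j=\{s:|s|=j\}$ and $H=H_1\cup\dots\cup H_k$. The products of between $1$ and $k$ features of $V$ at distinct positions form a basis of $F$ [3, Theorem 2]. Their evaluation matrix on $H$ is unitriangular, so restriction identifies $F$ with $\mathbb R^H$. Let $\delta_s\in F$ correspond to the unit vector at $s$, and let $\|g\|=\max_{s\in H}|g(s)|$.

Rank and independence of sequences always refer to their vectors $\phi(s)$. We use two theorems of Edmonds [5] about a finite family $G$ spanning a space of dimension $d$:

- $G$ can be partitioned into $j$ independent sets if $|X|\le j\operatorname{rk}X$ for all $X\subseteq G$.
- $G$ contains $j$ disjoint bases if $|G\setminus X|\ge j(d-\operatorname{rk}X)$ for all $X\subseteq G$.

**Lemma 1.** *The set $H$ contains $\lfloor D/d\rfloor$ disjoint bases of $\mathbb R^d$. It can also be partitioned into $m$ independent sets. If $k<n$, the first set can in both cases be taken to be $H_1$.*

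*Proof.* The set $H_1$ is a basis. Put $G=H\setminus H_1$ if $k<n$, and $G=H$ if $k=n$. By Edmonds' theorems it suffices to show

$$|X|\le \frac{|G|}{d}\operatorname{rk}X\qquad\text{for all }X\subseteq G. \tag{2}$$

Suppose $k<n$ and $2\le j\le k$. Differences of vectors in $\phi(H_j)$ include the difference of any two unit vectors at different positions. They therefore span the hyperplane of coordinate sum zero, and $H_j$ spans $\mathbb R^d$.

Permutations of positions, together with permutations of the non-INV symbols at each position, preserve rank and act transitively on $H_j$. A uniformly random image of a fixed basis in $H_j$ thus contains each element with probability $d/|H_j|$. It always meets $X$ in at most $\operatorname{rk}X$ elements. Hence $|X\cap H_j|\le |H_j|\operatorname{rk}X/d$, and summing over $j$ gives (2).

Suppose $k=n$, and let $z=\operatorname{rk}X$. Let $z_i$ be the rank of the projection of $\phi(X)$ to the first $i$ positions, minus the rank for the first $i-1$ positions. Then $\sum_i z_i=z$. The $q$ symbols have affinely independent encodings, so sequences of $X\cup\{o\}$ with a given prefix of length $i-1$ show at most $z_i+1$ symbols at position $i$. Therefore

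$$|X|+1\le\prod_i(1+z_i)\le(1+z/n)^n\le1+\frac zd(q^n-1).$$

The last step is convexity on $[0,d]$. This proves (2). ∎

Call an ordered partition $B_1,\dots,B_J$ of $H$ into nonempty blocks *admissible* if $k=n$, or if no element outside $H_1$ lies in a strictly earlier block than an element of $H_1$.

**Lemma 2.** *For every admissible partition there is $w\in F$ with*

$$\tfrac12<w<1\text{ on }H,\qquad w(s)>1\text{ if }|s|>k,\qquad \max_{B_j}w<\min_{B_{j+1}}w .$$

*It is constant on each block, except possibly when $k<n$ and the block meets both $H_1$ and $H\setminus H_1$.*

*Proof.* Take $\alpha=1$ if $k$ is odd or $k=n$, and $\alpha=2n$ otherwise. Set

$$w_0(s)=1-\Big(1-\frac{|s|}{\alpha}\Big)\prod_{j=2}^k\Big(1-\frac{|s|}{j}\Big).$$

This belongs to $F$. It equals $1$ on $H\setminus H_1$ and exceeds $1$ when $|s|>k$. On $H_1$ it is a constant in $(\frac12,1]$, which equals $1$ if $k=n$. Multiply $w_0$ by a number slightly below $1$, and add a sufficiently small positive multiple of $\sum_j j\sum_{s\in B_j}\delta_s$. ∎

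Now split the schedule into nonempty groups $T_1,\dots,T_J$, with all times in $T_j$ *later* than all times in $T_{j+1}$. We require $w$ to be constant on $B_j$ whenever $|T_j|>1$. Call $(t,s)$ *matched* if it lies in some $T_j\times B_j$.

**Lemma 3.** *There are numbers $a(t)$ and $b(s)$, for $t\in T$ and $s\in H$, such that*

$$t\,w(s)\ge a(t)+b(s),$$

*with equality exactly for matched pairs. Furthermore, $t-a(t)$ increases with $t$, and $b(s)$ is a strictly increasing function of $w(s)$.*

*Proof.* This is the argument behind Young's inequality. Each set $T_j\times w(B_j)$ lies on a horizontal or vertical segment of the $(\tau,\omega)$ plane. Join these sets in order by a polygonal path on which $\tau$ is nonincreasing and $\omega$ is nondecreasing. Both change strictly between consecutive sets.

Define $a$ and $b$ along the path by $\mathrm da=\omega\,\mathrm d\tau$, $\mathrm db=\tau\,\mathrm d\omega$ and $a+b=\tau\omega$. Then $a$ depends only on $\tau$, and $b$ only on $\omega$. The monotonicity claims follow from $\omega<1$ and $\tau>0$.

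If $P$ and $Q$ are points of the path with $\tau(P)=t$ and $\omega(Q)=w(s)$, then

$$t\,w(s)-a(t)-b(s)=\int_P^Q(t-\tau)\,\mathrm d\omega\ge0 .$$

For a matched pair we may take $P=Q$. Otherwise the integral includes a segment on which both coordinates change strictly, so it is positive. ∎

Writing $\mathbb E_t$ for expectation under $P_t$, define

$$C_t(g)=\operatorname{Cov}_t(\phi,g),\qquad K_t(g)=\mathbb E_t\big[(\phi-\mathbb E_t\phi)(g-\mathbb E_tg)^2\big].$$

The first and second derivatives of $L_t$ in the direction $g$ are $tC_t(g)$ and $t^2K_t(g)$. We extend both maps polynomially to complex $g$.

Normalize $\mu(o)=1$ and consider

$$f=f_0+w\ln\varepsilon,\qquad\varepsilon\to0^+. \tag{3}$$

All estimates will be uniform for $f_0$ in a compact subset of $F$. Put

$$\nu_t(s)=\mu(s)e^{tf_0(s)},\qquad A_t(x)=\sum_{s\in H}\nu_t(s)\,\varepsilon^{tw(s)}x(s)\phi(s)\quad(x\in\mathbb C^H).$$

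**Lemma 4.** *Along (3) we have $L_t(f)=O(\varepsilon^{t/2})$. The polynomial maps*

$$C_t(g)-A_t(g),\qquad K_t(g)-A_t(g^2),\qquad \mathbb E_t[v]\,C_t(g)\quad(v\in V)$$

*have coefficients $O(\varepsilon^t)$, where $g^2$ is the pointwise square on $H$. Moreover,*

$$\varepsilon^{-a(t)-b(s)}C_t(\delta_s)\longrightarrow\begin{cases}\nu_t(s)\phi(s)&\text{if }(t,s)\text{ is matched},\\0&\text{otherwise},\end{cases} \tag{4}$$

*and the same limit holds with $A_t$ in place of $C_t$.*

*Proof.* By Lemma 2, the denominator in (1) is $1+O(\varepsilon^{t/2})$. Thus $P_t(s)=\nu_t(s)\varepsilon^{tw(s)}+O(\varepsilon^t)$ on $H$, and $P_t(s)=O(\varepsilon^t)$ when $|s|>k$.

Every bounded function vanishing at $o$ has expectation $O(\varepsilon^{t/2})$, so a product of two or more such expectations is $O(\varepsilon^t)$. Expanding $C_t$ and $K_t$ into moments gives the first assertions.

The limit for $A_t$ follows from Lemma 3. It transfers to $C_t$ because $t>tw(s)\ge a(t)+b(s)$. ∎

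We can now prove Theorem 1. If $R\le\lfloor D/d\rfloor$, take $R$ disjoint bases from Lemma 1 and add all remaining elements of $H$ to the last one. If $R\ge m$, keep only $m$ rounds and use the partition from Lemma 1. In both cases the partition is admissible, and we assign one time to each block.

By (4), a rescaling of the Jacobian converges to a block diagonal matrix. Its rank is $Rd$ in the first case and $D$ in the second. Some minor of the required size is therefore a nonzero analytic function, which proves the rank formula. The statement for $R<m$ follows from the implicit function theorem.

For $R\ge m$, let $Z$ be the set where the rank is below $D$, and let $Z^*=L_T^{-1}(L_T(Z))$. The restriction of $L_T$ to $F\setminus Z$ has discrete, hence finite, fibers. By (O1), both $L_T(Z)$ and $Z^*$ have dimension below $D$. The fiber through any $f\notin Z^*$ avoids $Z$, so it is finite. ∎

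## B Proof of Theorem 2 (Global uniqueness for every library)

For part (a) we may assume $R=2m$. Given $f$, consider the following equations in unknowns $\xi_v,\eta_v\in F\otimes\mathbb C$, imposed for all $t\in T$ and $u,v\in V$:

$$C_t(\eta_v)+t\big[K_t(\xi_v)-(1-2\mathbb E_t[v])\,C_t(\xi_v)\big]=0, \tag{5}$$

$$\operatorname{Cov}_t(u,\xi_v)=\operatorname{Cov}_t(v,\xi_u),\qquad \operatorname{Cov}_t(v,\xi_v-v)=0. \tag{6}$$

Since $v^2=v$, every distribution satisfies

$$K_t(v)=(1-2\mathbb E_t[v])\,C_t(v). \tag{7}$$

Thus $\xi_v=v$, $\eta_v=0$ is always a solution.

**Lemma 5.** *For almost every $f$, this is the only solution.*

*Proof.* By Chevalley's theorem, projections of complex constructible sets are constructible. The existence of another complex solution is therefore a Boolean combination of finitely many polynomial equations in the coefficients of (5) and (6). These coefficients are analytic in $f$, so each such equation holds everywhere or only on a null set. It is thus enough to prove uniqueness on some nonempty open set.

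Use the partition $B_1,\dots,B_m$ from Lemma 1, and assign two times to each block. The function $w$ is constant on each block. Let $t_0=\min T$.

The values of $f_0$ on $H$ are free parameters. We can therefore choose a closed ball of functions $f_0$ on which

$$\sum_{s\in H}c_s\nu_{t_0}(s)\ne0\quad\text{for every nonzero }c\in\{-1,0,1\}^H. \tag{8}$$

We prove uniqueness along (3) for every $f_0$ in this ball and all sufficiently small $\varepsilon$. Fixing one such $\varepsilon$ then gives the required open set.

*Step 1: a linear estimate.* For $x,y\in\mathbb C^H$, put $M_t(x,y)=A_t(x)+tA_t(y)$. After the rescaling in (4), the map $(M_t)_{t\in T}$ converges to the map whose component at $t\in T_j$ is

$$\sum_{s\in B_j}\nu_t(s)\big(x(s)+ty(s)\big)\phi(s).$$

This limit is injective, because $B_j$ is independent and $T_j$ contains two times. Hence

$$|x(s)|+|y(s)|=O\Big(\varepsilon^{-b(s)}\max_{t\in T}\varepsilon^{-a(t)}\|M_t(x,y)\|\Big).$$

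Lemma 3 gives $t-a(t)-b(s)\ge t_0-a(t_0)-b(s)\ge t_0(1-w(s))$. Consequently, for any $N\ge0$,

$$\|M_t(x,y)\|\le N\varepsilon^t\ \text{ for all }t\quad\Longrightarrow\quad |x(s)|+|y(s)|=O\big(N\varepsilon^{t_0(1-w(s))}\big). \tag{9}$$

All the exponents $t_0(1-w(s))$ are positive.

*Step 2: every solution is close to a Boolean vector.* By Lemma 4, equation (5) has the form

$$M_t(\eta_v,\xi_v^2-\xi_v)=r_{t,v}(\xi_v,\eta_v). \tag{10}$$

Here $r_{t,v}$ has coefficients $O(\varepsilon^t)$, and consists of terms linear in $\eta_v$ and terms of degree one or two in $\xi_v$. Applying (9) gives

$$\|\eta_v\|+\|\xi_v^2-\xi_v\|\le o(1)\big(\|\eta_v\|+\|\xi_v\|+\|\xi_v\|^2\big).$$

Since $\|\xi_v^2-\xi_v\|\ge\|\xi_v\|^2-\|\xi_v\|$, all solutions are uniformly bounded. We may therefore apply (9) with $N=O(1)$.

Any complex number $z$ is within $2|z^2-z|$ of $0$ or $1$. So there are vectors $\chi_v\in\{0,1\}^H$ with

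$$|\xi_v(s)-\chi_v(s)|=O\big(\varepsilon^{t_0(1-w(s))}\big).$$

In particular, $C_{t_0}(\xi_v)=A_{t_0}(\chi_v)+O(\varepsilon^{t_0})$.

*Step 3: identifying the Boolean vectors.* At time $t_0$, each equation in (6) now gives

$$\sum_{s\in H}c_s\,\nu_{t_0}(s)\,\varepsilon^{t_0w(s)}=O(\varepsilon^{t_0}),$$

where $c_s=u(s)\chi_v(s)-v(s)\chi_u(s)$ or $c_s=v(s)(\chi_v(s)-1)$, respectively.

Suppose $c\neq0$. By (8), the first block on which $c$ is nonzero makes a contribution of exact order $\varepsilon^{t_0w}$, where $w<1$ is the value on that block. This dominates all later blocks and the error term, which is impossible for small $\varepsilon$. So $c=0$ in every equation.

If $v(s)=1$, the second family of equations gives $\chi_v(s)=1$. If $v(s)=0$, choose $u$ with $u(s)=1$, and the first family gives $\chi_v(s)=0$. Hence $\chi_v=v$ on $H$.

*Step 4: exactness.* Since $(v,0)$ solves (10), we have $r_{t,v}(v,0)=0$. By boundedness, the right side of (10) is $O(\varepsilon^t)(\|\eta_v\|+\|\xi_v-v\|)$. Applying (9) once more gives

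$$\|\eta_v\|+\tfrac12\|\xi_v-v\|\le\|\eta_v\|+\|\xi_v^2-\xi_v\|\le o(1)\big(\|\eta_v\|+\|\xi_v-v\|\big).$$

Thus $\xi_v=v$ and $\eta_v=0$. ∎

*Proof of part (a).* Suppose $T$ is not identifying. By (O1) and (O2), there is a $C^2$ map $\sigma$ on a nonempty open set with $\sigma(f)\ne f$ and $L_T\circ\sigma=L_T$. By Theorem 1 we may shrink this set so that $L_T$ is an immersion on it. The chain rule makes $\mathrm d\sigma$ invertible, so after shrinking again $\sigma$ is a $C^2$ diffeomorphism onto its image.

Fix $f$ in this set, and use primes for quantities evaluated at $f'=\sigma(f)$. Let $\xi_v$ and $\eta_v$ be the first and second derivatives at $z=0$ of $z\mapsto\sigma^{-1}(f'+zv)$. Differentiating the equality of logos once and twice gives

$$C_t(\xi_v)=C'_t(v),\qquad C_t(\eta_v)+tK_t(\xi_v)=tK'_t(v).$$

We also have $\mathbb E'_t[v]=\mathbb E_t[v]$. Applying (7) at $f'$ yields (5). Equation (6) follows because $\operatorname{Cov}'_t(u,v)$ is symmetric and the variance of $v$ is determined by its mean.

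By Lemma 5, $\mathrm d\sigma(v)=v$ for all $v\in V$ at almost every point, and hence everywhere by continuity. Therefore $\sigma(f+h)=f'+h$ for small $h\in\operatorname{span}V$, and so

$$L_t(f+h)=L_t(f'+h).$$

The two sides are the gradients, in the coefficients of $h$, of $t^{-1}\ln\mathbb E_t[e^{th}]$ and $t^{-1}\ln\mathbb E'_t[e^{th}]$. Both functions vanish at $h=0$. Thus $\phi$ has the same moment generating function near zero under $P_t$ and $P'_t$. Since $\phi$ is injective, $P_t=P'_t$. Together with $f(o)=f'(o)=0$ this gives $f=f'$, a contradiction. ∎

*Proof of part (b).* Let $Z^*$ be the null set from appendix A for the schedule $T_0$. Apply (O3) to

$$\{(f,f'):\ f\notin Z^*,\ f'\ne f,\ L_{T_0}(f')=L_{T_0}(f)\}.$$

Outside a null set, all competitors of $f$ are given by finitely many continuous maps $\sigma_i$ on connected open sets $U_i$. The map $L_{T_0}$ is an analytic immersion at $\sigma_i(f)$, so it has an analytic local left inverse there. Hence each $\sigma_i$ is analytic.

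For $t\notin T_0$, the equality $L_t\circ\sigma_i=L_t$ therefore holds either on all of $U_i$ or on a null subset. For each $i$, the first case occurs for at most $m-1$ values of $t$, since $m$ such values would contradict part (a). Every $t$ outside these finite sets and $T_0$ gives an identifying schedule. ∎

## C Proof of Theorem 3 (Ambiguity at the parameter count)

Since $D=md$, the partition in Lemma 1 consists of $m$ bases. Merge the last two into one block $B=B_{m-1}\cup B_m$. Assign the two earliest times $t_1<t_2$ to $B$, and one time to each other block. Because $m\ge3$, Lemma 2 gives a function $w$ that is constant on $B$. Shift $a$ and $b$ by opposite constants so that $b=0$ on $B$. Then $b<0$ on the other blocks.

For $x\in\mathbb R^H$, define

$$f^{x}=w\ln\varepsilon+\sum_{s\in H}\varepsilon^{-b(s)}x_s\delta_s,\qquad \Psi_\varepsilon(x)=\Big(t^{-1}\varepsilon^{-a(t)}\big[L_t(f^{x})-L_t(f^{0})\big]\Big)_{t\in T}.$$

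For $x$ in a compact set, the sum in $f^x$ stays bounded. It equals $x$ on $B$ and tends to zero on $H\setminus B$. By (4), $\Psi_\varepsilon$ converges in $C^1$ on compact sets. The limit is the product of a linear isomorphism on $\mathbb R^{H\setminus B}$ and the map $\Phi=(\Phi_1,\Phi_2):\mathbb R^B\to\mathbb R^{2d}$, where

$$\Phi_i(x)=\sum_{s\in B}\mu(s)\frac{e^{t_ix_s}-1}{t_i}\phi(s).$$

We show that $\Phi$ takes the same value at two distinct regular points.

First, choose $x$ so that $e^{(t_2-t_1)x_s}$ equals $2$ on $B_{m-1}$ and $1$ on $B_m$. There the Jacobian has the form $\left(\begin{smallmatrix}M&M'\\2M&M'\end{smallmatrix}\right)$ with $M$ and $M'$ invertible. It is invertible, so regular points are dense by analyticity.

Next, the sum of the coordinates of $\Phi_2-\Phi_1$ has zero gradient at $0$. Its Hessian there is diagonal, with positive entries $|s|\mu(s)(t_2-t_1)$. By the Morse lemma, a punctured neighborhood of $0$ is filled by smooth spheres of dimension $2d-1$ on which this sum is constant. The map $\Phi$ sends each sphere into an affine hyperplane, also of dimension $2d-1$. This restricted map is not surjective, so its degree modulo $2$ is zero. Each of its regular values therefore has an even number of preimages [10].

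By density of regular points and Sard's theorem, some point on one of these spheres maps to a regular value of $\Phi$. That value is also regular for the restricted map, so it has a second preimage. This gives the two points.

The limit of $\Psi_\varepsilon$ therefore also takes the same value at two distinct regular points. By $C^1$ convergence and the inverse function theorem, for small $\varepsilon$ two disjoint neighborhoods of these points have images under $\Psi_\varepsilon$ that contain a common open ball. The preimage of this ball in either neighborhood gives a nonempty open set of functions that are not determined. ∎

## D Proof of Theorem 4 (The exact threshold for second order functions)

Put $\gamma=(n-1)/(2n)$ and $\rho=\gamma d=(n-1)(q-1)/2$. Then

$$\tfrac13\le\gamma<\tfrac12,\qquad \rho\ge2,\qquad d=2\rho+q-1\ge6,\qquad |H_2|=\rho d,\qquad D=(\rho+1)d.$$

Necessity follows from Theorem 1 when $Rd<D$, and from Theorem 3 when $Rd=D$. For sufficiency we may assume $R=\ell+1$, where $\ell=\lfloor\rho\rfloor+1$.

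**Lemma 6.** *Let $|s^*|=n$. There is an admissible partition $B_1,\dots,B_R$ of $H$ such that each $B_j\cup\{s^*\}$ is independent.*

*Proof.* Choose $s_0\in H_1$ that agrees with $s^*$ at its non-INV position. Set $B_1=H_1\setminus\{s_0\}$, so that $B_1\cup\{s^*\}$ is independent.

It remains to partition $G=H_2\cup\{s_0\}$ into $\ell$ sets that are independent modulo $\phi(s^*)$. These sets will be nonempty, since $|G|>(\ell-1)d$, and we place the one containing $s_0$ first. No vector of $\phi(G)$ is parallel to $\phi(s^*)$. By Edmonds' partition theorem in the quotient space, it suffices to show

$$|X|\le\ell(z-1)\qquad\text{whenever }X\subseteq G\text{ has rank }z\ge2. \tag{11}$$

View $H_2$ as the edge set of the complete $n$-partite graph on $V$. We claim that a set of edges of rank $z$ has at most $\gamma z^2+1$ elements.

A connected nonbipartite subgraph of rank $z$ has $z$ vertices, and so at most $\gamma z^2$ edges. A connected bipartite one has $z+1$ vertices, and so at most $(z+1)^2/4\le z^2/3+1$ edges. Rank is additive over vertex disjoint subgraphs. When two such subgraphs of ranks $z_1,z_2$ are combined, the bound persists if $2\gamma z_1z_2\ge1$. The only other case is $z_1=z_2=1$, where there are $2\le4\gamma+1$ edges. This proves the claim, and gives $|X|\le\gamma z^2+2$.

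We now check (11). If $\rho$ is an integer, then $\ell-\rho=1$. Otherwise $\ell-\rho=\frac12$, both $n$ and $q$ are even and at least $4$, and $d\ge12$.

- If $z=2$, a plane contains at most three nonzero Boolean vectors, and $3\le\ell$.
- If $3\le z\le d-1$, then by convexity it suffices to check $\gamma z^2+2\le\ell(z-1)$ at the endpoints. At $z=3$ we have $9\gamma+2\le12\gamma+1\le2\rho+1\le2\ell$. At $z=d-1$ the inequality reduces to $\gamma+2\le(\ell-\rho)(d-2)$, which holds in both cases.
- If $z=d$, then $|X|\le\rho d+1$, so it suffices that $\ell+1\le(\ell-\rho)d$. Substituting $d=2\rho+q-1$ verifies this in both cases. ∎

For a sequence $s^*$ and a time $t\in T$, let $y_t(s^*)\in\mathbb R^{Rd}$ equal $\phi(s^*)-L_t(f)$ in the coordinates of round $t$, and zero elsewhere.

**Lemma 7.** *Fix any library and any $s^*\in\Sigma^n$. For almost every $f$, the $D$ columns of the Jacobian of $L_T$ and the $R$ vectors $y_t(s^*)$ are linearly independent.*

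*Proof.* Permuting the symbols separately at each position preserves second order functions modulo constants, and changes $\phi$ by an invertible affine map. We may therefore assume $|s^*|=n$.

Use the partition from Lemma 6 with one time per block, and rescale the Jacobian as in (4). Each $y_t(s^*)$ is supported on a single round, so its column can be rescaled to cancel the scaling of those rows. Since $L_t(f)\to0$, the enlarged matrix converges to a block diagonal matrix. The columns of its $j$th block are nonzero multiples of $\phi(s)$ for $s\in B_j\cup\{s^*\}$, and these are independent. Analyticity completes the proof. ∎

Suppose now that the pairs $(\mu,f)$ for which $f$ is not determined have positive measure. By (O1) and (O2), on some open set there is a $C^2$ map $f'=\sigma(\mu,f)\ne f$ such that $f$ and $f'$ have the same logos for the library $\mu$. By Fubini's theorem, we can choose a point of this open set at which the conclusion of Lemma 7 holds for every $s^*$.

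Let $\mathcal J$ and $\mathcal J'$ be the Jacobians of $L_T$ at $f$ and $f'$. Differentiating in $f$ gives $\mathcal J=\mathcal J'\,\partial_f\sigma$. Since $\mathcal J$ has rank $D$, the two Jacobians have the same image.

With $f$ fixed, the derivative of $L_t(f)$ with respect to $\ln\mu(s^*)$ is $P_t(s^*)(\phi(s^*)-L_t(f))$. Differentiating the equality of logos in this variable therefore gives

$$\sum_{t\in T}\big(P_t(s^*)-P'_t(s^*)\big)\,y_t(s^*)=\mathcal J'\,\frac{\partial\sigma}{\partial\ln\mu(s^*)}\ \in\ \operatorname{im}\mathcal J .$$

Lemma 7 forces $P_t(s^*)=P'_t(s^*)$ for every $t$ and every $s^*$. Hence $f=f'$, a contradiction.

The undetermined pairs thus form a null set. By Fubini's theorem, the schedule is identifying for almost every library. ∎
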